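# Expressive Power of Vector Gating and Other Equivariant Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector gating was added to the geometric vector perceptron together with a universal approximation theorem for equivariant maps. We ask which maps need a gate once depth is unrestricted. For function values, we determine what deep networks built from *any* locally Lipschitz $O(d)$-equivariant vector nonlinearities can approximate, and we list all the classes that occur. The only obstructions are linearity on low-rank inputs and extra linear symmetries. The proof rests on a Stone–Weierstrass theorem for arbitrary nonlinearities, which also gives a universality criterion for every compact group. For derivatives, the gate is needed: smooth ungated networks can match two derivatives of every target, but not three. In 3D they miss exactly two families of Taylor terms, $a\times(b\times c)$ and $\det(a,b,c)\,e\times f$.

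## 1 Introduction

Many networks for molecular structure carry features that are geometric vectors. Equivariance leaves their linear layers little freedom: they mix channels with scalar weights and have no vector biases. The choice of nonlinearity therefore decides what they can express.

*Gated nonlinearities* multiply a vector by an invariant computed from other channels (Weiler et al., 2018). Since equivariant maps are combinations of their inputs with invariant coefficients (Villar et al., 2021), gates lead directly to universality, as do tensor products (Dym & Maron, 2021). Jing et al. (2021b) put a gate in the geometric vector perceptron (GVP) and gave an approximation theorem of this kind.

*Norm nonlinearities*, used in the original GVP (Jing et al., 2021a), rescale each vector by a function of its own length. They are universal when combined with unconstrained weights and biases, which break equivariance (Ganev et al., 2021). Both kinds can fail for some tensor types (Finzi et al., 2021).

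Universal activations have been characterized in the absence of equivariance (Leshno et al., 1993; Voigtlaender, 2023; Kratsios et al., 2026). The closure of deep equivariant networks has been described for finite groups with pointwise activations (Pacini et al., 2025). These results do not cover vector channels, which offer neither coordinatewise activations nor, in general, products.

Here, we determine what the gate adds. We classify all locally Lipschitz vector nonlinearities by the maps they approximate, including at collinear and coplanar inputs. We then find the exact gap between smooth gated and ungated networks at every order of differentiability. To our knowledge, neither question has been answered before.

## 2 Networks with Arbitrary Nonlinearities

Let $E$ be a finite-dimensional real inner product space. Let $\mathcal R$ be a set of locally Lipschitz maps $\rho:E^m\to E$, where $m$ may depend on $\rho$. The *networks* with $\nu$ inputs form the smallest vector space $\mathcal N$ of maps $E^\nu\to E$ that contains the inputs $v_1,\dots,v_\nu$ and contains $\rho(u_1,\dots,u_m)$ whenever $\rho\in\mathcal R$ and $u_1,\dots,u_m\in\mathcal N$. Width and depth are unrestricted, so several outputs can be treated one at a time. Limits are uniform on compact sets unless stated otherwise.

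**Gated and ungated GVPs** For $E=\mathbb R^3$ and the logistic function $\sigma$, the original nonlinearity and the simplest gate are
$$\rho_{\rm norm}(v)=\sigma(\|v\|)\,v,\qquad \rho_{\rm gate}(v_1,v_2)=\sigma(\|v_1\|)\,v_2 .$$
Our networks allow skip connections. For GVP stacks with a linear readout this does not change the closure, since $2\rho_{\rm norm}(tv)/t\to v$ as $t\to0$.

**Fitting two inputs** Call a subspace $S\subset E$ *stable* if $\rho(S^m)\subset S$ for all $\rho\in\mathcal R$. For each input $x\in E^\nu$, the space of outputs $S_x=\{u(x):u\in\mathcal N\}$ is stable. We say that $\rho$ *descends* to $S/N$ if $\rho(y+n)-\rho(y)\in N$ for all $y\in S^m$ and $n\in N^m$. A stable subspace $S$ is *regular* if

- (R1) some $\rho$ is not affine on $S^m$;
- (R2) no linear complex structure on $S$ makes every $\rho$ holomorphic on $S^m$;
- (R3) there is no subspace $0\ne N\subsetneq S$ such that every $\rho$ descends to $S/N$.

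**Theorem 1.** *Let $k_0\ge0$, and suppose every stable subspace of dimension greater than $k_0$ is regular. Let $K\subset E^\nu$ be compact. A continuous $F:K\to E$ is a uniform limit of networks if and only if*

1. *at any two points of $K$, some network agrees with $F$; and*
2. *$F$ is a uniform limit of networks on $\{x\in K:\dim S_x\le k_0\}$.*

Proofs are in the Appendix. The theorem is an analytic counterpart of results on finite algebras by Pixley (1971) and Baker & Pixley (1975). Its closest analytic predecessor is the theorem of de Leeuw & Katznelson (1963) on functions that operate on spaces of scalar functions containing the constants.

In the following corollary, $E$ may be a sum of scalar, vector and tensor types, and $\mathcal R$ may include equivariant linear maps and biases.

**Corollary 1.** *Let a compact group act orthogonally on $E$, and let every $\rho\in\mathcal R$ be equivariant. Networks are dense in the continuous equivariant maps $E^\nu\to E$ for all $\nu$ if and only if they can fit each such map at any two inputs and every nonzero stable subspace satisfies (R1) and (R2).*

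## 3 Nonlinearities on Geometric Vectors

From now on $E=\mathbb R^d$. We write a tuple of vectors as the rows of a matrix $V$, and assume $\rho(VR)=\rho(V)R$ for all $\rho\in\mathcal R$ and $R\in O(d)$. Reflections show that the output of any equivariant map lies in the span of its inputs. Such a map therefore restricts to inputs in $\mathbb R^k$ for each $k\le d$.

Let $k_0$ be the largest $k\le d$ such that every $\rho$ is linear on inputs in $\mathbb R^k$. For $k_0<k\le d$, let
$$H_k=\{T\in GL_k:\ \rho(VT)=\rho(V)T\ \text{ for all }\rho\in\mathcal R,\ V\in\mathbb R^{m\times k}\}.$$
Write $SL_k^\pm$ for the matrices of determinant $\pm1$.

**Theorem 2.** *(a) A continuous equivariant $F:\mathbb R^{\nu\times d}\to\mathbb R^d$ is a limit of networks if and only if it is linear on inputs in $\mathbb R^{k_0}$ and $H_k$-equivariant on inputs in $\mathbb R^k$ for every $k>k_0$.*

*(b) The following cases occur, and no others.*

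- *$H_k=\Gamma_k\,O(k)$ for all $k>k_0$, where $\Gamma_{k_0+1}\supset\dots\supset\Gamma_d$ are closed subgroups of $\mathbb R_{>0}$.*
- *$1\le k_0<d$, $H_{k_0+1}=SL^\pm_{k_0+1}$, and $H_k=O(k)$ for all larger $k$.*

As a corollary, universality can be tested on a line. **Networks are universal for all $\nu$ unless there is a positive $t\ne1$ with $\rho(tV)=t\rho(V)$ for every $\rho\in\mathcal R$ and all collinear inputs $V$.** Indeed, such an identity passes to all limits of networks. If there is none, then $k_0=0$ and $\Gamma_1=\{1\}$, so every $H_k$ is $O(k)$.

Table 1 gives examples. Its third row is the ReLU of Vector Neurons (Deng et al., 2021), with a stabilizing constant $\delta>0$.

*Table 1. The continuous equivariant maps approximated by deep networks in 3D.*

| Nonlinearity | $k_0$ | Maps approximated |
|---|---|---|
| $\rho_{\rm gate}$ | 0 | all |
| $\rho_{\rm norm}$ | 0 | all |
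| $v_1-\min(0,\langle v_1,v_2\rangle)\,v_2/(\lVert v_2\rVert^2+\delta)$ | 0 | all |
| $\max(0,\langle v_1,v_2\rangle)\,v_1/(\lVert v_1\rVert^2+\lVert v_2\rVert^2)$ | 0 | positively homogeneous |
| $v_1\times(v_2\times v_3)$ | 1 | linear on collinear inputs |
| $\lVert v_1\times v_2\rVert\,v_1$ | 1 | linear on collinear inputs, $SL_2^\pm$-equivariant on coplanar inputs |
| $\lvert\det(v_1,v_2,v_3)\rvert\,v_1$ | 2 | linear on coplanar inputs, $SL_3^\pm$-equivariant |

**Scalar inputs** Jing et al. (2021b) also use the gate to pass scalar inputs $s_1,\dots,s_l$ to the vector channels, which no ungated GVP can do. It is enough to do this once, at the input. The map $(s,V)\mapsto(V,s_1V,\dots,s_lV)$ is injective away from $V=0$, where every equivariant target vanishes. On an invariant compact set, a continuous target is therefore a continuous equivariant function of these new vectors. That function extends by Tietze's theorem and averaging, and Theorem 2 applies.

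## 4 Results on Derivatives

Gated and ungated networks have the same uniform closure, but they differ once derivatives are approximated. Let $n=\min(d,\nu)$. Let $\Delta_j$ be the Gram determinant of $v_1,\dots,v_j$, with $\Delta_0=1$. For $1\le j\le n$, define the *Gram–Schmidt vector*
$$g_j=\Delta_{j-1}\cdot(\text{the component of }v_j\text{ orthogonal to }v_1,\dots,v_{j-1}).$$
By Cramer's rule, this is a polynomial of degree $2j-1$. Let $\mathcal G_j$ be the span of the maps $V\mapsto g_j(WV)$ for $W\in GL_\nu$.

In 3D, $g_2=(v_1\times v_2)\times v_1$ and $g_3=\det(v_1,v_2,v_3)\,v_1\times v_2$.

Under channel mixing, the space $\mathcal P$ of equivariant polynomial maps is a direct sum of pairwise non-isomorphic irreducible $GL_\nu$-modules. Each $\mathcal G_j$ is one of them, so the component of a polynomial in $\mathcal G_j$ is well defined.

**Theorem 3.** *Let $\mathcal R$ consist of $\rho(v)=\varphi(\|v\|^2)v$, with $\varphi$ smooth and $\varphi'(0)\ne0$, and let $0\le r\le\infty$. An equivariant $C^r$ map $F$ is a $C^r$ limit of networks on compact sets if and only if, whenever $2\le j\le n$ and $2j-1\le r$, its Taylor term of degree $2j-1$ at $0$ has no component in $\mathcal G_j$.*

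For $d,\nu\ge2$, these networks are thus universal in $C^2$ but not in $C^3$. In 3D with $\nu\ge3$, one more obstruction appears at order five, and none after that. Earlier degree-by-degree results concern single layers. Shayestehfar (2026) studies coordinatewise activations, and the fact that $\|v\|^2v$ reaches only the symmetric cubic coupling has been noted in connection with tensor-reduced representations (arXiv:2210.01705).

**Corollary 2.** *(a) A set of smooth equivariant nonlinearities is universal in $C^3$ for all $\nu$ if and only if the gate $\langle v_1,v_2\rangle v_3$ lies in the span of their cubic Taylor terms at $0$, evaluated on linear combinations of $v_1,v_2,v_3$. It is then universal in $C^\infty$.*

*(b) The nonlinearity $\rho_{\rm norm}$, which is $C^1$ but not $C^2$, is universal in $C^1$.*

To compare the two GVPs at higher orders, make both smooth by replacing $\|v\|$ with $(\|v\|^2+\delta)^{1/2}$. The cubic term of the gate is then a nonzero multiple of $\|v_1\|^2v_2$, so gated networks are universal in $C^\infty$. The closure of the ungated networks has the finite-dimensional complement $\mathcal G_2\oplus\mathcal G_3$ when $\nu\ge3$.

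## 5 Conclusion

A locally Lipschitz vector nonlinearity is as expressive as its linearity on subspaces and its linear symmetries allow. On vector inputs, gating is therefore unnecessary for approximating values. Its contribution to smooth networks is exactly the Gram–Schmidt terms. These results concern feedforward modules of unrestricted size. They give no rates, and they do not address the limits imposed by message passing on a graph.

## Appendix

### Proof of Theorem 1

Both conditions are necessary, the first because the pairs $(u(x),u(x'))$ form a finite-dimensional, hence closed, subspace.

For sufficiency, we build scalar gates out of the Jacobians of the nonlinearities. We smooth and differentiate as in de Leeuw & Katznelson (1963), with random networks in place of constants, and conclude by the extreme point argument of de Branges (1959). The passage from matrices to scalars uses the following result.

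> **Central polynomials** (Formanek, 1972; Razmyslov, 1973). For each $k\ge1$ there is a real noncommutative polynomial $p_k$ without constant term whose values on real $k\times k$ matrices are scalar matrices, not all zero.

Padding with zeros shows that $p_k$ vanishes on smaller matrices.

**Step 1: Jacobians act on limits of networks.** Let $\mathcal B$ be the smallest set of maps $K\to E$ that contains the networks and is closed under pointwise limits of uniformly bounded sequences. Each $b\in\mathcal B$ is bounded and Borel, with $b(x)\in S_x$. Passing to limits in one argument at a time shows that $\mathcal B$ is a vector space closed under every $\rho$.

By separability, there are networks $u_1,u_2,\dots$ whose span is dense in $\mathcal N|_K$, with $\sum_l\sup_K\|u_l\|\le1$. Their values span each $S_x$. Hence $\dim S_x$ is lower semicontinuous, and the sets $\Sigma_k=\{x\in K:\dim S_x=k\}$ are Borel.

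Let $Z=\sum_l c_lu_l$, where the $c_l$ are independent with a smooth density $\psi$ supported in $[-1,1]$. Then $Z(x)$ has a smooth density on $S_x$, as one sees by separating off terms whose values form a basis. With independent copies $Z_1,\dots,Z_m$ and $t>0$, put
$$\rho_{x,t}(y)=\mathbb E\,\rho\big(y_1+tZ_1(x),\dots,y_m+tZ_m(x)\big),\qquad y\in S_x^m.$$
This is smooth in $y$ and tends locally uniformly to $\rho$ as $t\to0$. For $a\in\mathcal N^m$ and $i\le m$, define the field
$$J(x)=D_i\rho_{x,t}(a(x))\in\operatorname{End}(S_x),$$
where $D_i$ is the derivative in the $i$th argument. It has three properties.

- *It is bounded on $K$*, because $\rho$ is locally Lipschitz.
- *It is continuous on each $\Sigma_k$.* Differentiating in the direction $u_l(x)$ amounts to replacing the density of the coefficient $c_l$ in $Z_i$ by $-\psi'/t$. So $J(x)u_l(x)$ is continuous in $x$. Locally on $\Sigma_k$, some $k$ of the $u_l$ give a basis of $S_x$.
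- *It maps $\mathcal B$ to $\mathcal B$.* For $b\in\mathcal B^m$, the element $\rho(b_1+tZ_1,\dots,b_m+tZ_m)$ of $\mathcal B$ depends continuously, in the uniform norm, on the random coefficients. These range over a compact space, so the expectation is a uniform limit of convex combinations and lies in $\mathcal B$. Now add $su$ to the $i$th entry of $a$, where $u\in\mathcal B$. The difference quotients in $s$ converge pointwise and boundedly to $Ju$.

The unital algebra $\mathcal J$ generated by all these fields has the same three properties.

**Step 2: if $S_x$ is regular, then $\mathcal J(x)=\operatorname{End}(S_x)$.** The value $a(x)$ ranges over $S_x^m$, so $\mathcal J(x)$ contains every $D_i\rho_{x,t}(y)$. Suppose these preserve a subspace $N$. Integrating along segments and letting $t\to0$ shows that every $\rho$ descends to $S_x/N$. By (R3), $\mathcal J(x)$ acts irreducibly.

Its commutant is therefore a finite-dimensional real division algebra. If this is larger than $\mathbb R$, it contains a complex structure. Every $\rho_{x,t}$ then satisfies the Cauchy–Riemann equations, and the limit $\rho$ is holomorphic, contrary to (R2). So the commutant is $\mathbb R$, and the Jacobson density theorem gives the claim.

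**Step 3: two inputs.** Let $S_{x'}$ be regular, and put
$$N(x,x')=\{u(x'):u\in\mathcal N,\ u(x)=0\}.$$
If $a,u\in\mathcal N^m$ and $u(x)=0$, then $\rho(a+u)-\rho(a)$ vanishes at $x$. So every $\rho$ descends to $S_{x'}/N(x,x')$, and (R3) gives
$$N(x,x')=0\quad\text{or}\quad N(x,x')=S_{x'}.\tag{1}$$

Consider the second case. By (R1), some $D_i\rho_{x',t}$ takes different values at two points $y$ and $\tilde y$. Choose $a,\tilde a\in\mathcal N^m$ that vanish at $x$ and equal $y,\tilde y$ at $x'$. The difference of the corresponding fields vanishes at $x$ but not at $x'$. The values at $x'$ of the fields vanishing at $x$ thus form a nonzero two-sided ideal of $\operatorname{End}(S_{x'})$. This algebra is simple, so
$$\{J(x'):J\in\mathcal J,\ J(x)=0\}=\operatorname{End}(S_{x'}).\tag{2}$$

**Step 4: conclusion.** Suppose $F$ is not a uniform limit of networks. Consider the $E$-valued measures on $K$ of total variation at most one that annihilate $\mathcal N$. By Hahn–Banach and Krein–Milman, this set has an extreme point $\mu$ with $\int\langle F,d\mu\rangle\ne0$. It has norm one, and it annihilates $\mathcal B$ by dominated convergence.

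Let $k$ be the largest index with $|\mu|(\Sigma_k)>0$. Condition 2 gives $k>k_0$. For any fields $J_1,J_2,\ldots\in\mathcal J$, write $p_k(J_1(x),J_2(x),\dots)=z(x)I$ on $\Sigma_k$, and set $z=0$ elsewhere. The identity also holds on the lower strata, hence $|\mu|$-almost everywhere. By Step 1, $z$ is bounded and $z\mu$ annihilates $\mathcal N$.

Rescale $z$ affinely to a function $\tilde z$ with values in $[1/3,2/3]$. Then $\mu=\tilde z\mu+(1-\tilde z)\mu$ is a sum of two annihilating measures whose norms add to one. Extremality forces $z$ to be constant almost everywhere. By continuity, $z$ equals this constant on the support $Y$ of $|\mu|$ restricted to $\Sigma_k$, taken relative to $\Sigma_k$.

By Step 2, some such $z$ is nonzero at a point of $Y$. Hence the lower strata are null, and $\mu$ is carried by $Y$. Moreover, (2) cannot hold for $x,x'\in Y$, since it would give a $z$ with $z(x)=0\ne z(x')$. So $N(x,x')=0$ for all $x,x'\in Y$.

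Finally, fix $x\in Y$ and a network $u$ with $u(x)=F(x)$. For $x'\in Y$, let $u'$ agree with $F$ at $x$ and $x'$. Then $u-u'$ vanishes at $x$, hence at $x'$. So $u=F$ on $Y$, and $\int\langle F,d\mu\rangle=0$, a contradiction. ∎

### Proof of Corollary 1

Fitting two inputs is necessary, as before. If (R1) or (R2) fails on $S\ne0$, all limits of networks are affine or holomorphic there. The equivariant map $\|v\|^2v$ is neither: a cubic form that is holomorphic for a complex structure $\iota$ satisfies $F(\iota v)=-\iota F(v)$.

Conversely, we check (R3). Suppose every $\rho$ descends to $S/N$, and take $0\ne w\in N$ and $s\in S\setminus N$. All networks satisfy $u(s,w)-u(s,0)\in N$, so none fits $\|v_2\|^2v_1$ at these two inputs. Thus Theorem 1 applies with $k_0=0$. Its second condition holds because $F(x)\in S_x$. ∎

### Proof of Theorem 2

**Part (a).** The conditions are preserved by linear combinations, composition and limits, so they are necessary. For sufficiency we apply Theorem 1. Every subspace is stable, and $S_V$ is the row space of $V$.

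First, we show that $\mathbb R^k$, and hence every subspace of dimension $k$, is regular for $k>k_0$. An odd affine map is linear, so (R1) holds.

Suppose (R2) fails for a complex structure $\iota$. The matrices commuting with all $D_i\rho(y)$ form a vector space that contains $\iota$ and is invariant under conjugation by $O(k)$. Since $\iota^2=-I$, the matrix $\iota$ is not symmetric. In an orthonormal basis diagonalizing its symmetric part, $\iota-Q\iota Q$ is nonzero and skew for some coordinate reflection $Q$. As $O(k)$ acts irreducibly on skew matrices, our space contains all of them, including an orthogonal complex structure $\iota_0$. Each $\rho$ is then holomorphic for $\iota_0$ and commutes with the rotations $e^{\theta\iota_0}$. Its Taylor series has only linear terms, contradicting $k>k_0$.

Suppose (R3) fails for $N$, so $k\ge2$. The subspaces to whose quotients all $\rho$ descend are closed under sums and orthogonal maps, so they include every hyperplane. By equivariance, for each $\rho$ there is an $f:\mathbb R^m\to\mathbb R$ with $\rho(V)\xi=f(V\xi)$ for all unit column vectors $\xi$. The left side is linear in $\xi$, so
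$$f(a\cos\theta+b\sin\theta)=f(a)\cos\theta+f(b)\sin\theta\qquad(a,b\in\mathbb R^m).$$
Since $f(0)=0$, taking $b=0$ gives homogeneity, and additivity follows. Again every $\rho$ is linear, a contradiction.

Next, a linear $O(k_0)$-equivariant map has the form $\sum c_iv_i$. By equivariance, $F$ equals this one network on all inputs of rank at most $k_0$. This gives condition 2, and condition 1 for pairs of such inputs.

Finally, let $\operatorname{rank}V\le\operatorname{rank}V'=k>k_0$, and apply (1). If $N(V,V')=S_{V'}$, networks take every pair of values in $S_V\times S_{V'}$. Otherwise $T:u(V)\mapsto u(V')$ is a well-defined linear surjection $S_V\to S_{V'}$, hence a bijection. It commutes with every $\rho$ and sends $v_i$ to $v_i'$. After both spaces are identified isometrically with $\mathbb R^k$, it belongs to $H_k$. So $T$ sends $F(V)$ to $F(V')$, and any network that fits $F$ at $V$ also fits it at $V'$.

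**Part (b).** The group $H_k$ is closed and contains $O(k)$. Clearly $H_1=\Gamma_1O(1)$ when $k_0=0$. For $k\ge2$, the traceless symmetric matrices form a nontrivial irreducible $O(k)$-module. So the Lie algebra of $H_k$ either lies in $\mathfrak{so}_k\oplus\mathbb RI$ or contains $\mathfrak{sl}_k$.

In the first case, $H_k$ normalizes $\mathfrak{so}_k$, the traceless part of its Lie algebra. The positive polar factor of any element lies in $H_k$, and a positive diagonal matrix that normalizes $\mathfrak{so}_k$ is scalar. Hence $H_k=\Gamma_kO(k)$.

In the second case, $H_k\supset SL_k^\pm$. For $W\in\mathbb R^{m\times k}$ and $|\det T|=t^k$ with $t>0$,
$$\rho(WT)=t^{-1}\rho(tW)\,T.$$
Take $T$ diagonal, with one entry $t^k$ and the others $1$, and vary the position of that entry. This shows that $t^{-1}\rho(tW)$ has a limit $\ell(W)$ as $t\to0$. By continuity, $\rho(WT)=\ell(W)T$ for every singular $T$.

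Define $f$ by $\rho(ae_1^T)=f(a)e_1^T$. Taking $T=ce_1^T$ gives $f(Wc)=\ell(W)c$. Since $k\ge2$, $f$ is linear, say $f(a)=\lambda^Ta$, and $\ell(W)=\lambda^TW$. Thus $\rho(V)=\lambda^TV$ whenever $\operatorname{rank}V<k$, so $k_0=k-1\ge1$.

If $H_k$ were larger than $SL_k^\pm$, it would contain some $tI$ with $0<t<1$. Iterating would give $\rho(W)=\ell(W)$ for all $W$, contradicting $k>k_0$. So $H_k=SL_k^\pm$. The remaining restrictions hold because a dilation in $H_{k+1}$ restricts to one in $H_k$.

It remains to realize each case. The second is realized by $\rho=\Delta_{k_0+1}v_1$. For the first, let $\phi_k(s)$ be $1$, $2+\sin(\omega s)$ or $2+\tanh s$, chosen to have period group $\log\Gamma_k$. For each $k>k_0$, take
$$\rho_k(V)=\phi_k(\log\|V\|)\,\frac{\Delta_k(V)}{\|V\|^{2k}}\,v_1,\qquad V\in\mathbb R^{(k+1)\times d},$$
with the Frobenius norm and $\rho_k(0)=0$. This map is Lipschitz and vanishes at ranks below $k$. On inputs in $\mathbb R^j$, for any $j\ge k$, it commutes with exactly the dilations in $\Gamma_k$. On inputs in $\mathbb R^k$ it is nonlinear, being nonzero but tending to zero as $v_{k+1}\to\infty$. For $k\ge2$ it is not $SL_k$-equivariant, because its scalar factor tends to zero along orbits on which it is positive. These maps together have the required $k_0$ and $H_k$. ∎

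### Proof of Theorem 3

Let
$$\{x,y,z\}=\langle x,y\rangle z+\langle y,z\rangle x+\langle z,x\rangle y$$
be the polarization of $3\|v\|^2v$. Let $\mathcal U\subset\mathcal P$ be the smallest subspace that contains the inputs and is closed under this product. It is a graded $GL_\nu$-module. The main task is to prove
$$\mathcal P=\mathcal U\oplus\mathcal G_2\oplus\dots\oplus\mathcal G_n.\tag{3}$$

We use standard facts about polynomial $GL_\nu$-modules (Fulton & Harris, 1991). They are direct sums of irreducibles, each generated by a highest weight vector whose weight is a partition. By Pieri's rule, a tensor product of $l$ symmetric powers involves only partitions with at most $l$ parts.

**Step 1: the summands of $\mathcal P$.** A highest weight vector $P$ of weight $\lambda$ has degree $\lambda_p$ in $v_p$ and is unchanged by $v_q\mapsto v_q+tv_p$ for $p<q$. By Gram–Schmidt and equivariance, it is determined by $\lambda$ and its value at
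$$V_0=(e_1,\dots,e_n,0,\dots,0).$$
This value is nonzero, so $\lambda_p=0$ for $p>n$. It lies in the span of $e_1,\dots,e_n$, and reflecting $e_p$ multiplies it by $(-1)^{\lambda_p}$. Hence it is a multiple of a single $e_j$, and $\lambda_j$ is the only odd part of $\lambda$.

Each such partition is the weight of exactly one product
$$\Delta_1^{m_1}\cdots\Delta_n^{m_n}\,g_j,\qquad m_i\ge0,\quad 1\le j\le n.\tag{4}$$
So these products are the highest weight vectors of $\mathcal P$, up to scale, and no irreducible is repeated.

**Step 2: $g_j\notin\mathcal U$ for $j\ge2$.** In degree $2j-1$, $\mathcal U$ is spanned by expressions with $j-1$ triple products. Group the inputs of such an expression by the product of which they are direct arguments. The expression is symmetric within each group. Expressions of a fixed shape therefore span a quotient of a tensor product of at most $j-1$ symmetric powers. But the weight $(2,\dots,2,1)$ of $g_j$ has $j$ parts.

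**Step 3: all other products (4) lie in $\mathcal U$.** We have $g_1=v_1\in\mathcal U$. It suffices to prove two claims for every $i\le n$:

- if $P\in\mathcal U$ has the form (4), then $\Delta_iP\in\mathcal U$;
- $\Delta_ig_j\in\mathcal U$ for $2\le j\le n$.

In this step vectors are columns. Put $L(x,y)=\langle x,y\rangle I+xy^T+yx^T$, so that $L(x,y)z=\{x,y,z\}$. To keep track of antisymmetrizations, take mutually anticommuting variables $\theta_p,\eta_p$ ($p\le i$), $\alpha_p$ ($p\le j$) and $\beta_p$ ($p<j$). Set
$$a=\sum\theta_pv_p,\quad b=\sum\eta_pv_p,\quad c=\sum\alpha_pv_p,\quad h=\sum\beta_pv_p,$$
$$A=\sum\theta_p\eta_qL(v_p,v_q)=\omega I+X,\qquad \omega=a^Tb,\quad X=ab^T-ba^T,$$
$$B=\sum\alpha_p\beta_qL(v_p,v_q)=\kappa I+ch^T-hc^T,\qquad\kappa=c^Th.$$
The matrices $A$ and $B$ are symmetric, and their entries commute with everything. From $a^Ta=b^Tb=0$ and $b^Ta=-\omega$ we get $Aa=Ab=0$, hence $A^2=\omega A$. Likewise $Bc=0$ and $B^2=\kappa B$.

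Consider the expressions
$$A^iP,\qquad B^{j-1}A^ic\ \ (i<j),\qquad A^{i-1}B^{j-1}Ac\ \ (i\ge j).$$
Each is an element of $\mathcal U$ times the product of all the anticommuting variables it involves. A substitution $v_q\mapsto v_q+tv_p$ with $p<q$ acts on each family of variables as a linear change of determinant one, so it leaves this element unchanged. The weight of the element is that of $\Delta_iP$ in the first case and of $\Delta_ig_j$ in the others. By Step 1, we need only show that the three expressions are nonzero at $V_0$.

At $V_0$, let $[\,\cdot\,]$ denote the coefficient of $\omega^i$, and let $\Pi$ be the projection onto $\mathbb R^i$. For indices at most $i$,
$$[\omega^{i-1}\theta_p\eta_q]=\frac{\delta_{pq}}{i},\qquad [\omega^{i-2}\theta_p\eta_q\theta_r\eta_s]=\frac{\delta_{pq}\delta_{rs}-\delta_{ps}\delta_{qr}}{i(i-1)}\quad(i\ge2).\tag{5}$$
Since $X_{pq}=\theta_p\eta_q+\theta_q\eta_p$, we get $[\omega^{i-1}X]=\frac2i\Pi$ and $[A^i]=I+\frac2i\Pi$. This matrix is invertible, so the first expression is nonzero.

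For the other two, note that
$$\kappa^{j-1}c=(j-1)!\,\alpha_1\beta_1\cdots\alpha_{j-1}\beta_{j-1}\,\alpha_j\,e_j\ne0.$$
If $i<j$, then $\kappa^{j-1}\Pi c=0$ and $B\Pi c=\kappa\Pi c-c\sum_{p\le i}\alpha_p\beta_p$. Using $Bc=0$, we obtain
$$[B^{j-1}A^ic]=\frac2i\,\kappa^{j-2}B\Pi c=-\frac{2}{j-1}\,\kappa^{j-1}c\ne0.$$

If $i\ge j$, the computation takes place in $\mathbb R^i$, where $\operatorname{tr}B=(i+2)\kappa$. The third expression equals $\kappa^{j-2}\omega^{i-2}(\omega I+X)BXc$. Its first term contributes a multiple of $Bc=0$. By (5),
$$[\omega^{i-2}X_{pq}X_{rs}]=\frac{4\delta_{pq}\delta_{rs}-2\delta_{ps}\delta_{qr}-2\delta_{pr}\delta_{qs}}{i(i-1)},$$
so $[\omega^{i-2}XBX]=\frac{2}{i(i-1)}\big(B-(\operatorname{tr}B)I\big)$. Therefore
$$[A^{i-1}B^{j-1}Ac]=-\frac{2(i+2)}{i(i-1)}\,\kappa^{j-1}c\ne0.$$
This proves (3).

**Step 4: from polynomials to networks.** Since $\{u,u,\|u\|^{2l}u\}=3\|u\|^{2l+2}u$, the space $\mathcal U$ is closed under every Taylor term of $\rho$. Networks vanish at $0$, so by induction all their Taylor terms there lie in $\mathcal U$. This proves necessity.

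Conversely,
$$\frac{\rho(tv)-\varphi(0)\,tv}{\varphi'(0)\,t^3}\longrightarrow\|v\|^2v\quad\text{in }C^\infty\text{ as }t\to0.$$
Composition is continuous in $C^r$ on compact sets, so the $C^r$ closure of the networks contains $\mathcal U$.

The $C^r$ closure of $\mathcal U$ contains each $P\in\mathcal G_j$ with $2j-1>r$. To see this, let $\chi$ be a smooth bump function equal to one near $0$. Then $(1-\chi(\|V\|^2/t^2))P\to P$ in $C^r$, with error $O(t^{2j-1-r})$. Write $1-\chi(s/t^2)=s^dq(s)$ with $q$ smooth, and approximate $q$ by polynomials in $C^r$. The resulting maps have no terms of degree below $2d$, so they lie in $\mathcal U$ by (3).

Finally, let $F$ satisfy the condition of the theorem. Approximate it in $C^r$ by polynomials, and average over $O(d)$ to make them equivariant. Their components in $\mathcal G_j$ for $3\le2j-1\le r$ tend to zero and can be removed. What remains lies in the $C^r$ closure of $\mathcal U$, and hence so does $F$. ∎

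### Proof of Corollary 2

(a) Equivariant maps are odd, and their linear terms are scalar combinations of the inputs. By induction, the cubic term of any network on three inputs lies in the stated span. That span is finite-dimensional, which proves necessity. Conversely, each cubic Taylor term is a $C^\infty$ limit of networks by the rescaling in Step 4. The gate $\langle v_1,v_2\rangle v_3$ generates all the products (4), hence all of $\mathcal P$, which is dense.

(b) Every odd Taylor coefficient of $\sigma$ is nonzero. Differentiating $\sigma(ts)$ in $t$ at $0^+$ shows that the span of these functions has all odd polynomials in its $C^1[0,R]$ closure. The function $2s$ is a uniform limit of even polynomials on $[0,R]$, so $s^2$ lies in this closure too. Convergence of $\phi$ in $C^1[0,R]$ implies convergence of $\phi(\|v\|)v$ in $C^1$ on the ball of radius $R$. Thus $\|v\|^2v$, and with it $\mathcal U$, lies in the $C^1$ closure of the networks. By Step 4, $\mathcal U$ is dense in the equivariant $C^1$ maps. ∎
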